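# How Many Rounds of Reflow Does a Hard Evaluation Budget Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a large language model (LLM) under a hard budget, one reserves the worst-case cost of a batch of interactions, runs the batch, and *reflows* the unspent turns into the next batch. We determine how much of the budget can be put to use in $K$ such rounds when an interaction lasts at most $M$ turns. In the worst case, the usable fraction is of order
$$\min\{1,\ M^{-1/K}\min(K^2,\log M)\}.$$
It jumps from zero to one at $K=(1+o(1))\log M/\log\log M$, and it converges to $1-e^{-x}$ when $M^{-1/K}\log M\to x$. Procedures that never resume an interaction need $\Omega(M)$ rounds. We attain these rates with ***ST**aggered **A**llocation with **R**esumption* (STAR), which never overspends and gives unbiased metric estimates on any benchmark. The matching lower bounds hold for all adaptive procedures, both for unbiased estimation of an event rate and for calibration of an upper predictive bound.

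## 1 Introduction

An agent may solve one task in a single turn and need hundreds of turns for another. An evaluator who must not overspend therefore has to reserve far more than a typical interaction will cost. HARP, the allocation method of Feldman and Romano [1], recovers the difference by running prompts in groups and passing the savings of each group to the next.

Every such reflow is a synchronization point, since the next batch cannot be funded until the current one reports its cost. The experiments in [1] use 76 groups. With one round, all but a $1/M$ fraction of the budget may go unused. With $M$ rounds, one can advance every interaction a turn at a time and waste no reservation. We ask what happens in between: *what are $K$ rounds of reflow worth?*

This question raises three difficulties. First, a procedure may start, pause and abandon trajectories according to everything it has seen, and a lower bound must cover all such choices. Second, the ledger shrinks as it is spent, so late rounds can reserve less than early ones. Third, giving all trajectories the same horizon turns out to be suboptimal, because many of them may end just after being resumed.

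Earlier allocations for time-to-event calibration control the expected cost [2, 3]. Classical fixed-cost sampling checks the budget after every observation [4, 5]. Cheng et al. [6] study hard budgets with resumable trajectories, but do not restrict the number of rounds. We know of no earlier characterization of the tradeoff between rounds and usable budget.

### 1.1 Our contribution

- **The value of $K$ rounds.** We find the worst-case efficiency up to absolute constants for all $M$ and $K$. As both grow, we find the leading constant, except for a gap below 7% when $K$ is of order $\sqrt{\log M}$. This gives the sharp threshold $\log M/\log\log M$ and the limiting profile at the threshold.
- **An optimal allocation.** STAR gives each trajectory a random speed and divides the ledger accordingly. At the threshold it keeps a constant fraction of the budget, whereas deterministic schedules keep a vanishing fraction.
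- **Lower bounds for every procedure.** For each distribution of lengths, a linear program gives the budget needed per effective sample. Neither adaptivity nor a different unbiased estimator can reduce it.
- **The cost of not resuming.** Without resumption, as in HARP, efficiency is at most $1-(1-\bar c/M)^K$, where $\bar c$ is the mean length. At the scale of the experiments in [1], STAR guarantees 96% in eight rounds.

Two ingredients are borrowed. The analysis of equal speeds uses Radzik's inequality for the discrete Newton method [7, 8]. Log-uniform offsets are familiar from online bidding [9]. Appendix A discusses both.

## 2 Background

**Multi-turn evaluation.** Each prompt starts a trajectory with a time-to-event $T_i$, such as the turn of the first jailbreak or the first correct solution. The maximal horizon is $M\ge2$. A *local rule* uses a trajectory's own history and coins to decide when that trajectory is finished. It spends $c_i\in\{1,\dots,M\}$ turns and returns a value $V_i$.

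The basic example is $c_i=\min(T_i,M)$ and $V_i=\mathbf 1\{T_i\le M\}$. Other examples are the deployed policy of DAPRO [2] and the continuation rule of HARP at a fixed multiplier. Prompts that a rule skips outright are removed beforehand. For i.i.d. trajectories, $P$ denotes the law of $c_i$ and $\bar c$ its mean. Logarithms are natural.

**Rounds and reservations.** At the start of round $k$, a *$K$-round procedure* uses all past observations and its own randomness to choose integer horizons $d_{ik}\in[d_{i,k-1},M]$, where $d_{i0}=0$. Trajectory $i$ then advances to turn $\min(c_i,d_{ik})$, and the procedure sees whether it has finished.

When a horizon is raised from $s$ to $t$, the turns already paid for plus those newly reserved amount to the *charge*
$$a(s,t;c)=c\,\mathbf 1\{c\le s\}+t\,\mathbf 1\{c>s\}.$$
All unfinished trajectories might run to their new horizons. A hard budget $B$ therefore means
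$$\sum_i a(d_{i,k-1},d_{ik};c_i)\le B,\qquad k=1,\dots,K. \tag{1}$$
A procedure is *non-resuming* if it raises each trajectory's horizon in at most one round.

**The price of a trajectory.** A *schedule* is a random integer sequence $0=t_0\le\dots\le t_K=M$, independent of $c\sim P$. Define
$$b_K(P)=\min_{\text{schedules}}\ \max_{1\le k\le K}\mathbb E\,a(t_{k-1},t_k;c),\qquad \mathcal E(M,K)=\inf_P\frac{\bar c}{b_K(P)}. \tag{2}$$
The minimum is a finite linear program in the law of the schedule. Since $a(s,M;c)\ge c$, we have $\bar c\le b_K\le M$, with $b_1=M$ and $b_M=\bar c$.

Section 3.3 shows that $K$ rounds buy $B/b_K$ effective samples, compared with $B/\bar c$ for unlimited rounds. We call $\bar c/b_K$ the *efficiency*, so that $\mathcal E$ is its worst-case value.

## 3 Proposed Method and Theory

### 3.1 Speeds, clocks, and resumption

Let $K\ge2$ and $B'=B-M>0$. Given a spread $\omega\ge0$, STAR assigns each of $N$ prompts a speed $g_i=e^{\omega U_i}$. The $U_i$ are uniform on $[0,1]$ and independent of each other and of the data.

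At *clock* $z\in[0,M]$, trajectory $i$ may run up to turn $\tau_i(z)=\min(M,g_iz)$. Moving the clock from $y$ to $z\ge y$ incurs a total charge of at most
$$\Psi(y,z)=\sum_{i=1}^N a\big(\tau_i(y),\tau_i(z);c_i\big).$$
This quantity is observable at clock $y$. Each round moves the clock as far as the budget permits.

**Algorithm 1 (STAR).**

1. Draw the speeds and set $z_0=0$.
2. For $k=1,\dots,K-1$, let $z_k$ be the largest $z\in[z_{k-1},M]$ with $\Psi(z_{k-1},z)\le B'$. Run a round with horizons $d_{ik}=\lfloor\tau_i(z_k)\rfloor$.
3. Let $A$ be the set of unfinished trajectories and $L$ the unspent part of $B$. If $\sum_{i\in A}(M-d_{i,K-1})\le L$, finish them all, call the run *complete*, and return $\widehat\mu=N^{-1}\sum_iV_i$.
4. Otherwise, finish a uniformly random subset $A'\subset A$ of size $\lfloor L/M\rfloor$ and return
$$\widehat\mu=\frac1N\Big(\sum_{i\notin A}V_i+\frac{|A|}{|A'|}\sum_{i\in A'}V_i\Big).$$

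### 3.2 Theoretical budget and completion guarantees

The first guarantee requires no assumption on the data.

**Theorem 1 (Budget control and unbiasedness).** *STAR uses at most $K$ rounds and satisfies (1). Conditional on the trajectories and the speeds, $\mathbb E\widehat\mu=N^{-1}\sum_iV_i$.*

The second says how large a workload STAR can finish.

**Theorem 2 (Completion).**

*(a) Let $\omega=0$ and $\rho=NM/B'$. For any costs, the run is complete whenever*
$$\sum_ic_i\le B'\Big[1-\big(1+\rho^{-1/(K-1)}\big)^{-(K-1)}\Big]. \tag{3}$$

*(b) Choose $(\omega,\eta)$ in one of the following ways:*

- *$\omega=0$ and $\eta=M^{-1/K}$;*
- *$\omega=0$ and $\eta=1-(1+M^{-1/(K-1)})^{-(K-1)}$;*
- *$\omega>0$ and $\eta=1-e^{-H}$, where $H>0$ satisfies*
$$n:=K-1-\lfloor2He^{H+\omega}\rfloor\ge1,\qquad (n\omega/H)^n\ge He^{H+\omega}M. \tag{4}$$

*Then $\mathcal E(M,K)\ge\eta$. If the costs are i.i.d. and $N\bar c\le(1-\varepsilon)\eta B'$ for some $\varepsilon\in(0,1)$, the run is incomplete with probability at most $\gamma=K\exp\{-\varepsilon^2B'/(2M)\}$.*

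The proofs are in Appendix B. A complete run yields exactly the data that the local rule would collect with no budget. Its coverage guarantees, marginal or PAC, therefore carry over unchanged if incomplete runs return the trivial predictive bound. For i.i.d. trajectories with $V_i\in[0,1]$, we have $\widehat\mu\in[0,1]$, and the law of total variance gives
$$\operatorname{Var}\widehat\mu\le\operatorname{Var}(V_1)/N+\gamma/4. \tag{5}$$

### 3.3 The limits of $K$ rounds

We next show that (2) constrains every procedure. Fix $P$ with $q=P(c=M)>0$, and define a law $P_\theta$ of event times as follows. If $c<M$, set $T=c$. If $c=M$, set $T=M$ with probability $\theta$ and $T=\infty$ otherwise. Trajectories reveal only their event indicators, and the procedure has an unlimited supply of i.i.d. prompts.

**Theorem 3 (Lower bounds for adaptive procedures).** *Every $K$-round procedure with hard budget $B$ satisfies the following.*

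*(a) If $\widehat p$ is unbiased for the event rate $p=P_\theta(T\le M)$ for all $\theta\in(0,1)$, then*
$$\operatorname{Var}_\theta\widehat p\ \ge\ \theta\,p(1-p)\,b_K(P)/B.$$

*(b) Let $0<\alpha<q$. Suppose the procedure certifies $M$ as an upper predictive bound with probability at most $\delta$ whenever $P_\theta(T>M)>\alpha$, and with probability $\beta>0$ under $P_1$. Then*
$$B\ \ge\ b_K(P)\,(1-\alpha/q)\,\frac{\beta\log(\beta/\delta)}{\alpha}.$$

*(c) For non-resuming procedures, both statements hold with $b_K(P)$ replaced by*
$$\frac{\bar c}{1-(1-\bar c/M)^K}\ \ge\ \frac MK.$$

See Appendix C.1 for the proof. Part (c) covers both execution modes of HARP: in this model, its continuation coins can be drawn in advance and absorbed into the horizons.

The price $b_K$ is also attainable when $P$ is known. Give $N=\lfloor(1-\varepsilon)B'/b_K\rfloor$ prompts independent optimal schedules, and skip to step 3 if a round would charge more than $B'$. The proofs of Theorems 1 and 2(b) again give (5). Thus (a) is tight as $B\to\infty$ and $\theta\to1$. Similarly, the task in (b) can be solved with $\lceil\log(1/\delta)/\alpha\rceil$ finished trajectories.

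Our main result evaluates the worst-case efficiency. Put
$$r=M^{1/K},\qquad \omega_\star=\min\{K,\log r\},\qquad x=\frac{K\omega_\star e^{-\omega_\star/K}}{r}.$$

**Theorem 4 (The value of $K$ rounds).**

*(a) With absolute constants, for all $M\ge2$ and $K\ge1$,*
$$\mathcal E(M,K)\asymp\min\{1,\ M^{-1/K}\min(K^2,\log M)\}.$$

*(b) As $M,K\to\infty$,*
$$1-o(1)\ \le\ \frac{\mathcal E(M,K)}{1-e^{-x}}\ \le\ \frac2{e\log2}+o(1),$$
*where $2/(e\log2)<1.07$. The ratio tends to one if $K^2\le\log M$ or if $K^2/\log M\to\infty$.*

*(c) If (2) is restricted to deterministic schedules, the worst-case efficiency is $O(KM^{-1/K})$.*

*For $K\ge2$, the lower bounds in (a) and (b) are attained by STAR through Theorem 2(b), with a spread that depends only on $M$ and $K$.*

**Corollary 1 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and let $M\to\infty$. Then*
$$\mathcal E(M,K)\to\begin{cases}0&\text{if }K\le(1-\varepsilon)\log M/\log\log M,\\ 1-e^{-x_0}&\text{if }M^{-1/K}\log M\to x_0\in(0,\infty),\\ 1&\text{if }K\ge(1+\varepsilon)\log M/\log\log M.\end{cases}$$

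Appendix D proves both statements. In the middle case, deterministic schedules have worst-case efficiency $O(1/\log\log M)$, even when they are tailored to $P$. The limit $1-e^{-x_0}$ therefore requires different trajectories to follow different schedules.

## 4 Numerical Illustration

We evaluate our formulas at a scale used in [1]: $M=200$, $N=1{,}900$ and $B=20{,}000$. These are computed bounds, and no LLM was run.

The first row is the fraction of $B$ up to which (3) guarantees completion, whatever the individual lengths. The second is the efficiency ceiling of Theorem 3(c) for laws with $\bar c\le B/N$.

| Rounds $K$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| STAR with equal speeds, at least | 60% | 88% | 96% | 98% |
| Any non-resuming procedure, at most | 20% | 28% | 36% | 42% |

The ceiling in the second row first reaches 96% at $K=60$. At this scale, resumption alone recovers nearly all of the budget.

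## 5 Discussion

A hard budget can be used almost fully with $(1+o(1))\log M/\log\log M$ rounds of reflow, and no smaller leading constant suffices. This requires that a paused interaction can be stored and continued at no cost in turns.

The law of the costs enters STAR only through the choice of $N$, which calls for a forecast of $\bar c$. A poor forecast can make the output uninformative, but it affects neither the budget guarantee nor unbiasedness. One extra round can replace the forecast. For fixed $M$ and large $B$, finishing $\lceil\sqrt B\rceil$ pilot prompts estimates $\bar c$ to any fixed relative accuracy, except with probability $e^{-\Omega(\sqrt B)}$. Losing one round does not change Corollary 1.

Our hard instances are heavy-tailed, and few of their trajectories reach turn $M$. The lower bounds thus concern rare outcomes, such as the failure rate of a reliable agent. Particular tasks at a fixed coverage level may need fewer rounds. We leave open the exact leading constant for fixed $K$, and the 7% gap when $\log M/K^2$ converges to a number in $(0,1)$.

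## A Additional Related Work

Reservation strategies for stochastic jobs [10, 11] minimize the expected payment for a single job of known length distribution. Online bidding [9] is a worst-case counterpart, in which a geometric sequence with a log-uniform offset has the optimal competitive ratio $e$. In those problems reservations are paid for. Here they are refunded, and what matters is the peak charge on a ledger shared by many trajectories. Batched bandits [12] also limit the number of rounds, but use them to learn an unknown distribution. Theorem 3 applies even when the length distribution is known.

Radzik's inequality, stated in [8, Lemma 3.1], is a standard route to iteration bounds of the form $\log/\log\log$. Once reflow is identified with Newton's method, it yields Lemma 2 and the last case of Corollary 1. It does not yield the gain from random speeds or any lower bound. Step 4 of STAR is the classical subsampling of non-respondents [13], and Theorem 3(a) uses the sequential information inequality [14].

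## B Complete Budget and Completion Proofs

On $s\le t$, the charge $a(s,t;c)$ is nonincreasing in $s$, and it is continuous and nondecreasing in $t$. The function $\Psi$ inherits these properties. Since $c$ is an integer,
$$a(\lfloor s\rfloor,\lfloor t\rfloor;c)\le a(s,t;c). \tag{6}$$

### B.1 The ledger

*Proof of Theorem 1.* The clocks are well defined because $\Psi(0,0)=0$ and $\Psi(z_k,z_k)\le\Psi(z_{k-1},z_k)\le B'$. By (6), each of the first $K-1$ rounds charges at most $B'$. Hence $L\ge M$.

The last round reserves at most $L$ new turns, which proves (1). In step 4 we have $M|A|>L\ge M$, so $1\le|A'|<|A|$. Each member of $A$ is selected with probability $|A'|/|A|$, which gives unbiasedness. ∎

Call $0=y_0\le\dots\le y_K=M$ a *clock sequence*. STAR does at least as well as any such sequence.

**Lemma 1 (Comparison).** *If some clock sequence has $\Psi(y_{k-1},y_k)\le B'$ for all $k$, the run is complete.*

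*Proof.* We show by induction that $z_k\ge y_k$ for $k<K$. This is clear if $z_{k-1}\ge y_k$. Otherwise $y_{k-1}\le z_{k-1}<y_k$, so $\Psi(z_{k-1},y_k)\le\Psi(y_{k-1},y_k)\le B'$ and again $z_k\ge y_k$. Finally, $\Psi(z_{K-1},M)\le\Psi(y_{K-1},M)\le B'$, which implies the test in step 3. ∎

### B.2 Reflow as Newton's method

Let $c\sim P$ and let $g$ be an independent speed. Define
$$\psi(y,z)=\mathbb E\,a\big(\min(M,gy),\min(M,gz);c\big),$$
$$F(y)=\mathbb E\min(c,gy),\qquad G(y)=\mathbb E[g\mathbf 1\{c>gy\}].$$
The function $F$ is concave with right derivative $G$, and $0=F(0)\le F\le\bar c$. Dropping the cap at $M$ gives
$$\psi(y,z)\le F(y)+G(y)(z-y). \tag{7}$$
Call $b$ *feasible* if some clock sequence has $\psi(y_{k-1},y_k)\le b$ for all $k$.

For $b>\bar c$, consider the Newton iterates
$$y_0=0,\qquad y_{k+1}=y_k+L_k/G_k,\qquad L_k=b-F(y_k),\qquad G_k=G(y_k),$$
with all later iterates infinite once $G_k=0$. If $y_K\ge M$, then $b$ is feasible: truncate the iterates at $M$, and use (7) and $\psi(M,M)=\bar c$. If $y_K<M$, then $G_0,\dots,G_{K-1}$ are positive, and concavity gives
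$$L_{k-1}-L_k\ge G_k(y_k-y_{k-1}),\qquad 1\le k<K. \tag{8}$$

**Lemma 2 (Equal speeds).** *If $\omega=0$ and $\bar c/b\le1-(1+(b/M)^{1/(K-1)})^{-(K-1)}$, then $b$ is feasible.*

*Proof.* Suppose $y_K<M$. Dividing (8) by $L_{k-1}$ gives Radzik's inequality, $L_k/L_{k-1}+G_k/G_{k-1}\le1$. Average over $1\le k<K$ and apply AM–GM to each of the two sums. Since $L_0=b$ and $G_0=1$,
$$(L_{K-1}/b)^{1/(K-1)}+G_{K-1}^{1/(K-1)}\le1.$$
Now $G_{K-1}=L_{K-1}/(y_K-y_{K-1})>L_{K-1}/M$ and $L_{K-1}\ge b-\bar c$. Hence $1-\bar c/b<(1+(b/M)^{1/(K-1)})^{-(K-1)}$, a contradiction. ∎

**Lemma 3 (Random speeds).** *If $\omega,H>0$ satisfy (4), then $b=\bar c/(1-e^{-H})$ is feasible.*

*Proof.* Suppose $y_K<M$, and put $h_k=y_kG_k/L_k$ for $0\le k<K$. Then $h_0=0$, and $y_{k+1}/y_k=1+1/h_k$ for $k\ge1$.

*Most steps are long.* Concavity gives $y_kG_k\le F(y_k)$, so $1+h_k\le b/L_k\le e^H$. Also $(y_k-y_{k-1})/y_k=1/(1+h_{k-1})$. Thus (8) implies
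$$\frac{L_{k-1}}{L_k}\ge1+\frac{h_k}{1+h_{k-1}}\ge1+e^{-H}h_k.$$
Each index $1\le k<K$ with $h_k>e^{-\omega}$ contributes at least $\frac12e^{-H-\omega}$ to $\log(L_0/L_{K-1})\le H$. There are at most $2He^{H+\omega}$ such indices.

We can therefore choose a set $I\subset\{1,\dots,K-1\}$ of $n$ indices with $h_k\le e^{-\omega}$. For $k\in I$ we have $y_{k+1}>e^\omega y_k$, so the intervals $[y_k,e^\omega y_k]$ are disjoint.

*Long steps draw on disjoint parts of the mean cost.* Let $\Phi(t)=\mathbb E\min(c,t)=\int_0^tP(c>v)\,dv$. The speed has density $1/(\omega g)$ on $[1,e^\omega]$, so
$$yG(y)=\frac{\Phi(e^\omega y)-\Phi(y)}{\omega},\qquad F(y)\le\Phi(e^\omega y).$$
Set
$$\xi_k=\log\frac{b-\Phi(y_k)}{b-\Phi(e^\omega y_k)}.$$
Then $\omega h_k\le e^{\xi_k}-1\le\xi_ke^{\xi_k}$. By disjointness, $\sum_{k\in I}\xi_k\le\log\{b/(b-\bar c)\}=H$. AM–GM now gives
$$\prod_{k\in I}h_k\le e^H\Big(\frac H{n\omega}\Big)^n.$$

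Finally, $y_1=b/\mathbb Eg\ge e^{-\omega}/H$, because $\bar c\ge1$ and $1-e^{-H}\le H$. By (4),
$$y_K\ge y_1\prod_{k\in I}h_k^{-1}\ge\frac{e^{-H-\omega}}{H}\Big(\frac{n\omega}H\Big)^n\ge M,$$
a contradiction. ∎

*Proof of Theorem 2.* For (a), let $P$ be the empirical law of the costs and let $b=B'/N$. Then $\Psi=N\psi$, and Lemmas 2 and 1 apply.

For (b), we first check that $b=\bar c/\eta$ is feasible for every $P$. For the first choice, take $y_k=M^{k/K}$ for $k\ge1$. Every charge is then at most $M^{1/K}c$. The second choice follows from Lemma 2 and $b\ge1$. The third is Lemma 3.

Fix a clock sequence witnessing feasibility. By (6), the schedule $t_k=\lfloor\min(M,gy_k)\rfloor$ shows that $b_K(P)\le\bar c/\eta$. Hence $\mathcal E\ge\eta$.

Each $\Psi(y_{k-1},y_k)$ is a sum of independent variables in $[0,M]$ with total mean at most $(1-\varepsilon)B'$. The Chernoff bound gives
$$\mathbb P\{\Psi(y_{k-1},y_k)>B'\}\le\exp\Big\{\frac{B'}M\big(\varepsilon+\log(1-\varepsilon)\big)\Big\}\le e^{-\varepsilon^2B'/(2M)}.$$
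A union bound and Lemma 1 finish the proof. ∎

## C Lower Bounds

### C.1 From procedures to schedules

*Proof of Theorem 3.* Let $D\le B/M$ be the number of trajectories that execute turn $M$. We first show that, for every $\theta$,
$$\mathbb E_\theta D\le qB/b_K(P). \tag{9}$$

Let $t^i_0,\dots,t^i_K$ be the horizons that trajectory $i$ would receive if $T_i$ were replaced by $\infty$, with the other trajectories and all coins unchanged. This sequence is independent of $T_i$. It agrees with the actual horizons up to and including the first round with $t^i_k\ge c_i$. In later rounds both sequences have charge $c_i$. Hence
$$a(d_{i,k-1},d_{ik};c_i)=a(t^i_{k-1},t^i_k;c_i)\qquad\text{for all }k.$$

Trajectory $i$ executes turn $M$ exactly when $c_i=M$ and $t^i_K=M$. Thus $\mathbb E_\theta D=q\nu$, where $\nu=\sum_i\mathbb P(t^i_K=M)$ is finite. If $\nu>0$, the measure $\nu^{-1}\sum_i\mathbb P(t^i\in\cdot\,,\ t^i_K=M)$ is the law of a schedule. Take expectations in (1) and discard the nonnegative terms with $t^i_K<M$. This gives $\nu\,\mathbb E\,a(t_{k-1},t_k;c)\le B$ for every $k$, so $\nu b_K\le B$. This proves (9).

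(a) Let $D_1$ count the events observed at turn $M$. The likelihood of the transcript depends on $\theta$ only through $\theta^{D_1}(1-\theta)^{D-D_1}$. Since $D$ is bounded, we may differentiate under the expectation. The score has mean zero, so $\mathbb E_\theta D_1=\theta\,\mathbb E_\theta D$, and the Fisher information is $\mathbb E_\theta D/\{\theta(1-\theta)\}$. As $p=1-q(1-\theta)$, the Cramér–Rao inequality and (9) give
$$\operatorname{Var}_\theta\widehat p\ge\frac{q^2\theta(1-\theta)}{\mathbb E_\theta D}\ge\frac{\theta(1-p)b_K}B\ge\frac{\theta p(1-p)b_K}{B}.$$

(b) Let $C$ be the event of certification and let $0<\theta<1-\alpha/q$. By a change of measure and Jensen's inequality conditional on $C$,
$$\delta\ge\mathbb P_\theta(C)\ge\mathbb E_1[\theta^D\mathbf 1_C]\ge\beta\,\theta^{\mathbb E_1D/\beta}.$$
Thus $\mathbb E_1D\cdot\log(1/\theta)\ge\beta\log(\beta/\delta)$. Let $\theta\uparrow1-\alpha/q$, use $-\log(1-u)\le u/(1-u)$, and apply (9).

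(c) The schedule constructed above now jumps from $0$ to $M$ in a single round. Let $Q_k=\mathbb P(t_k=M)$ and $b=B/\nu$. Its charges satisfy $\bar cQ_{k-1}+M(Q_k-Q_{k-1})\le b$, so
$$b-\bar cQ_k\ge(1-\bar c/M)(b-\bar cQ_{k-1}).$$
Iterating from $Q_0=0$ to $Q_K=1$ gives $\bar c/b\le1-(1-\bar c/M)^K\le K\bar c/M$. This is (9) with the stated replacement, and (a) and (b) follow as before. ∎

### C.2 Two hard length distributions

Write $S(t)=P(c>t)$ and, for integers $s\le t$,
$$\phi(s,t)=\mathbb E\,a(s,t;c)=\sum_{j<s}S(j)+S(s)(t-s)\ \ge\ tS(s).$$
Both laws below have $P(c=M)>0$, so Theorem 3 applies to them. The first is a power law, which drains the ledger at a steady rate in logarithmic time.

**Lemma 4 (Power law).** *With $h=1/(r-1)$, we have $\mathcal E(M,K)\le1-M^{-h}+h$.*

*Proof.* Let $S(t)=(1+t)^{-1-h}$ for integers $0\le t<M$. Comparing sums with integrals gives
$$\bar c\le1+\frac{1-M^{-h}}h,\qquad \sum_{j<s}S(j)\ge\frac{1-(1+s)^{-h}}h.$$
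Take any schedule and put $X_k=1+t_k$. Since $1+1/h=r$,
$$\phi(t_{k-1},t_k)\ge\frac1h+X_{k-1}^{-h}\Big(\frac{X_k}{X_{k-1}}-r\Big).$$

Suppose every round has expected charge at most $1/h$. Then $X_k/X_{k-1}$ has mean at most $r$ under the law reweighted by $X_{k-1}^{-h}$. Applying Jensen's inequality to $u\mapsto u^{-h}$ under that law gives
$$\mathbb EX_k^{-h}\ge r^{-h}\,\mathbb EX_{k-1}^{-h}.$$
Iterating yields $(M+1)^{-h}\ge M^{-h}$, which is false. Hence $b_K\ge1/h$ and $\bar c/b_K\le h+1-M^{-h}$. ∎

The second law places its events in windows that are evenly spaced in logarithmic time. There are more windows than rounds, and covering more than one window's worth in a round is expensive.

**Lemma 5 (Windows).** *Let $J\ge K$ be an integer and $w>0$, and suppose $\Delta:=(\log(M+1)-w)/J\ge w$. There is a law with*
$$\bar c\le(J+1)(1+w),\qquad 1+b_K\ge\frac{(J+1-K)\,w\,e^{\Delta+1}}K.$$
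*Under this law, every deterministic schedule has a round with $1+\phi(t_{k-1},t_k)>e^\Delta$.*

*Proof.* Let $\mathcal W=\bigcup_{j=0}^J[j\Delta,j\Delta+w)$. For $0\le u<\log(M+1)$, let $u^\uparrow$ be the smallest point of $\mathcal W$ that is at least $u$. Put $u_t=\log(1+t)$ and $S(t)=\exp(-u_t^\uparrow)$ for integers $0\le t<M$. This function is positive and nonincreasing, with $S(0)=1$. Comparison with an integral gives
$$\bar c\le1+\int_0^{\log(M+1)}e^{u-u^\uparrow}du\le1+(J+1)w+J,$$
because each window contributes $w$ and each gap contributes at most one.

Let $\lambda(t)$ be the length of $\mathcal W\cap[0,u_t]$. For $s\le t$ with $s<M$, put $\ell=u_t-u_s^\uparrow$. The set $\mathcal W$ does not meet $[u_s,u_s^\uparrow)$, and it meets any interval of length $\Delta$ in length at most $w$. Therefore
$$\lambda(t)-\lambda(s)\le w+(\ell-\Delta)_+,\qquad e^\ell=(1+t)S(s)\le1+\phi(s,t). \tag{10}$$
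Using $v_+\le e^{v-1}$, we obtain
$$\lambda(t)-\lambda(s)\le w+e^{-\Delta-1}\{1+\phi(s,t)\},$$
which also holds for $s=t=M$.

Along any schedule, the increments of $\lambda$ sum to $(J+1)w$. Summing the last inequality over the $K$ rounds and taking expectations proves the bound on $b_K$. In a deterministic schedule, some increment exceeds $w$. For that round, (10) gives $\ell>\Delta$ and hence $1+\phi>e^\Delta$. ∎

## D The Efficiency of $K$ Rounds

*Proof of Theorem 4.* We prove (b) first, passing to subsequences where convenient.

**Lower bound in (b).** If $r$ stays bounded, the second choice in Theorem 2(b) gives $\eta\to1$. So assume $r\to\infty$. Fix $\varepsilon\in(0,1/2)$ and take
$$\omega=(1-\varepsilon)\omega_\star,\qquad H=\min\{1/\varepsilon,\ (1-2\varepsilon)x\}.$$
Since $x\le K\log r/r$ and $e^\omega\le r^{1-\varepsilon}$, we have $2He^{H+\omega}=O(Kr^{-\varepsilon}\log r)$. With $n$ as in (4), it follows that
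$$m:=n+1=K\{1-O(r^{-\varepsilon}\log r)\}.$$
In particular, $n\ge1$ eventually. The second condition in (4) is equivalent to
$$H\le(n\omega)^{1-1/m}\,e^{-(H+\omega)/m}\,r^{-K/m}. \tag{11}$$

Here $r^{K/m}=r\exp\{O(r^{-\varepsilon}\log^2r)\}\sim r$. Also $(n\omega)^{1/m}\to1$, since $1\le n\omega\le K^2$ eventually, and $(H+\omega)/m-\omega/K\to0$. The right side of (11) is therefore asymptotic to $K\omega e^{-\omega/K}/r\ge(1-\varepsilon)x$, so (11) eventually holds. By concavity of $u\mapsto1-e^{-u}$,
$$\mathcal E\ge1-e^{-H}\ge\min\{1-e^{-1/\varepsilon},\ 1-2\varepsilon\}\,(1-e^{-x}).$$
Now let $\varepsilon\to0$ sufficiently slowly.

**Upper bound in (b).** We may assume $\log M/K^2\to\kappa\in[0,\infty]$.

Suppose $\kappa=0$. Then $x\sim\log M/r$. If $r$ stays bounded, then $x\to\infty$ and $\mathcal E\le1$ suffices. If $r\to\infty$, Lemma 4 gives
$$\mathcal E\le1-e^{-(1+o(1))x}+\frac1{r-1}.$$
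The last term is $o(\min\{1,x\})$, so $\mathcal E\le(1+o(1))(1-e^{-x})$.

Suppose $\kappa>0$. Then $\log r$ grows at least linearly in $K$, so $x\to0$ and $1-e^{-x}\sim x$. Apply Lemma 5 with $w=\sqrt K$ and $J=K+j-1$, for a fixed integer $j\ge1$. Its hypothesis holds eventually, and it gives
$$\mathcal E\le(1+o(1))\frac{K^2}{e\,j}\,M^{-1/(K+j-1)}.$$
If $\kappa\ge1$, then $x\sim K^2/(er)$, and $j=1$ gives $\mathcal E\le(1+o(1))x$.

If $0<\kappa<1$, then $x\sim K^2\kappa e^{-\kappa}/r$ and $M^{-1/(K+j-1)}\sim e^{(j-1)\kappa}/r$. Hence
$$\limsup\frac{\mathcal E}x\le\frac{e^{j\kappa-1}}{j\kappa}.$$
Some multiple $j\kappa$ lies in $[\log2,2\log2]$. The convex function $e^{u-1}/u$ equals $2/(e\log2)$ at both ends of this interval. This proves (b).

**Part (a).** The claimed order is within absolute constants of $1-e^{-x}$. If (a) failed, it would fail along a sequence in which $M$ is constant, or $K$ is constant and $M\to\infty$, or both diverge. Part (b) excludes the last case.

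For constant $M$, both sides lie in $[(\log2)/M,1]$. For constant $K$, we have $\mathcal E\ge1/r$ by Theorem 2(b), or by $b_1=M$ when $K=1$. Lemma 5 with $J=K$ and $w=1$ gives $\mathcal E=O(1/r)$. This excludes the other two cases.

**Part (c).** Use $J=K$ and $w=1$ in Lemma 5. If $\Delta<1$, then $r<e^2$ and there is nothing to prove. Otherwise, let $b$ be the largest expected charge of a deterministic schedule. Then $b\ge\bar c\ge1$, so $2b\ge1+b>e^\Delta\ge r/e$. Hence $\bar c/b\le4e(K+1)/r$. ∎

*Proof of Corollary 1.* In the first case $r\ge(\log M)^{1/(1-\varepsilon)}$, and Theorem 4(a) gives $\mathcal E\to0$. In the other two cases $K^2/\log M\to\infty$, so $x\sim M^{-1/K}\log M$. This tends to $x_0$ in the second case and to infinity in the third, and Theorem 4(b) applies. ∎
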